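# Dimension-free capacity bounds for maximal margin classification in metric spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Hein, Bousquet and Schölkopf bounded the Rademacher average of the maximal margin classifier based on the Kuratowski embedding by an entropy integral of the input space. We show that if the metric is the $L_p$-norm of a family of arbitrary semi-metrics, then the entropy of the space can be replaced by the entropy of balls in the single components, whatever their number. The earlier theorem is the case of one component. For $1\le p\le 2$, and for no larger finite $p$, the worst-case Rademacher averages satisfy a Minkowski inequality up to a constant. In this range all normalized powers of a metric space therefore have the same capacity up to an absolute factor. Components of doubling dimension $k$ give the rate $(k/n)^{1/\max(p,2)}$, which is optimal. For Hilbertian metrics we prove that the capacity is at most three times that of the SVM on every sample, which reverses the known comparison. Finally, a Banach space on which the SVM bound holds for this classifier must be isomorphic to a Hilbert space.

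*Key words:* Classification, maximum margin, metric spaces, Rademacher averages, product metrics.

## 1 Introduction

When data are described only by their mutual distances, a natural classifier is a linear combination of distance functions. Hein, Bousquet and Schölkopf [8] showed that such classifiers are the hyperplanes of a Banach space into which the input space $(\mathcal X,d)$ embeds isometrically. The linear programming machine of Graepel *et al.* [7] approximates the hyperplane of maximal margin. Their capacity bound [8, Theorem 6] controls the Rademacher average of the hyperplanes of norm at most $B$ by

$$\frac{CB}{\sqrt n}\int_0^\infty\sqrt{\log N(\varepsilon/2,\mathcal X,d)}\,d\varepsilon, \tag{1}$$

where $N$ denotes covering numbers.

Distances between complex objects are usually put together from many simpler ones. One compares two objects part by part, each part with its own distance, and takes an $\ell_p$-norm of the results. For such metrics (1) is of little use. The $m$-th power of a space with at least two points contains $e^{cm}$ points whose mutual distances are comparable to its diameter, so (1) says nothing until $n$ is of order $m$. Truncating the integral or passing to generic chaining [17] does not change this. Nor do the covering number bounds for the larger class of all Lipschitz functions [13].

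Some information beyond covering numbers is needed. Ashlagi, Livni, Moran and Waknine [1] proved that combinations of distance functions are learnable in every metric space once the normalized margin reaches $1/3$, and that below this value there are spaces in which they are not learnable. On the positive side, Ivanov, Jung and Naszódi [10] showed that balls in $L_p$ with margin $\gamma$ have VC dimension of order $\gamma^{-\max(p,2)}$. They linearize the $p$-th power of the distance by feature maps specific to the real line, and they suggest that the result extends to other Banach spaces. For the Euclidean distance, Carmel, Krauthgamer and Petruschka [4] obtained a dimension-free sampling bound which is optimal up to a logarithm. For products of general spaces one can use the vector contraction inequalities of Maurer [14] or of Foster and Rakhlin [6]. These still lose a factor $\sqrt m$ on an $\ell_2$-product of $m$ spaces.

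Our main result removes the dependence on the number of components, and the components may be arbitrary semi-metric spaces. If $d$ is the $L_p$-norm of semi-metrics $d_\omega$ with $p\le2$, the integral in (1) can be replaced by the $L_p$-norm of the corresponding integrals for the $d_\omega$. In fact only balls of the components have to be covered, so the bound applies to many spaces with infinite covering numbers. For $p>2$ there is an analogous bound with rate $n^{-1/p}$. For $p>1$ the conclusion of the theorem has the same form as its hypothesis, so it can be iterated. This covers, for example, mixed-norm spaces. Lower bounds show that the rates and the threshold $p=2$ are exact.

We then return to the comparison with the Support Vector Machine. For a Hilbertian metric, [8, Theorem 7] states that the Rademacher average of the SVM is at most $\sqrt2$ times that of the metric based classifier, which was read there as a hint in favour of the SVM. We prove the opposite inequality with constant $3$. We also show that among Banach spaces the SVM bound can hold for the metric based classifier only in spaces isomorphic to a Hilbert space.

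Section 2 fixes the setting and collects the tools. In Section 3 we prove the main theorem and derive its consequences. Section 4 contains the lower bounds, and Section 5 the comparison with the SVM.

## 2 The general setting

### 2.1 Embedding and Rademacher averages

Let $(\mathcal X,d)$ be a semi-metric space with base point $x_0$, and let $x_1,\dots,x_n\in\mathcal X$ be a sample. The Kuratowski embedding is $\Phi_x=d(x,\cdot)-d(x_0,\cdot)$. Let $D$ be the closed span of its range in the supremum norm. Following [8], we write $\mathcal F_2$ for the class of functions $x\mapsto\langle w',\Phi_x\rangle$ with $w'\in D'$ and $\|w'\|\le B$. Its empirical Rademacher average is

$$\widehat R_n(\mathcal F_2)=\frac Bn\,E\sup_{y\in\mathcal X}\Big|\sum_{i=1}^n\sigma_i\big(d(x_i,y)-d(x_0,y)\big)\Big|, \tag{2}$$

where the $\sigma_i$ are independent uniform signs. Bounds on (2) give margin bounds on the misclassification error [2]. We denote by $R_n(d)$ the supremum of $\widehat R_n(\mathcal F_2)/B$ over all $x_0,\dots,x_n$.

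Khintchine's inequality [16] gives $E|\sigma_1+\dots+\sigma_m|\ge\sqrt{m/2}$. Taking $x_1=\dots=x_n$ and $y=x_0$, we see that the diameter $\Delta$ of $\mathcal X$ satisfies

$$\Delta\le\sqrt{2n}\,R_n(d). \tag{3}$$

Closed balls are denoted by $U(z,r)$. The least number of closed balls of radius $\varepsilon$ that cover $Y\subset\mathcal X$ is $N(\varepsilon,Y,d)$. Throughout, $2\le q<\infty$ and $q'=q/(q-1)$, so that $\|a\|_2\le\|a\|_{q'}$ for $a\in\mathbb R^n$. We put

$$I_q(Y,d)=\int_0^\infty\big(\log N(\varepsilon,Y,d)\big)^{1/q}\,d\varepsilon .$$

There are only finitely many sign vectors. Hence every expected supremum below is the supremum of the corresponding expected maxima over finite sets of points $y$, and it suffices to bound the latter.

### 2.2 Decompositions of a metric

**Definition 1** *Let $1\le p<\infty$. An $L_p$-decomposition of $d$ consists of a measure space $(\Omega,\mu)$ and semi-metrics $d_\omega$ on $\mathcal X$, called components, such that for all $x,y$ the map $\omega\mapsto d_\omega(x,y)$ is measurable and*

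$$d(x,y)^p=\int_\Omega d_\omega(x,y)^p\,d\mu(\omega).$$

Every metric has the trivial decomposition with one component. A subset of an $\ell_p$-product of metric spaces is decomposed by the distances in the factors. A subset of $L_p(\mu)$ is decomposed by $d_\omega(x,y)=|x(\omega)-y(\omega)|$, and for $p=2$ this includes all Hilbertian metrics. The decomposition enters only the analysis. The classifier depends on $d$ alone, so one may use whichever decomposition gives the best bound.

### 2.3 Local capacity

For a bounded nonempty $T\subset\mathbb R^n$ let $w(T)=E\sup_{t\in T}\sum_i\sigma_it_i$. This quantity is invariant under translations of $T$. We use two known facts: the contraction principle ([12, Section 4.2], in the form of [15, Lemma 5]) and a concentration inequality which follows from [3, Theorem 6.7].

**Lemma 1** *(i) If $\phi_i$ is $L_i$-Lipschitz on $\{t_i:t\in T\}$ for each $i$, then*

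$$E\sup_{t\in T}\sum_i\sigma_i\phi_i(t_i)\le E\sup_{t\in T}\sum_i\sigma_iL_it_i .$$

*(ii) If $Z=\sup_{t\in T}\sum_i\sigma_it_i$ and $\|t\|_2\le v$ on $T$, then $P(Z>EZ+u)\le e^{-u^2/(8v^2)}$ for $u>0$.*

**Lemma 2** *Let $T_1,\dots,T_m\subset\mathbb R^n$ and $t^0\in\mathbb R^n$, with $\|t-t^0\|_2\le v_l$ for $t\in T_l$. Then*

$$w\Big(\bigcup_lT_l\Big)\le\max_lw(T_l)+3\Big(\sum_lv_l^2\Big)^{1/2}.$$

**Proof** Translate so that $t^0=0$, and let $Z_l$ be the supremum over $T_l$. Lemma 1(ii) gives $E(Z_l-EZ_l)_+^2\le8v_l^2$. Therefore $E\max_l(Z_l-EZ_l)\le(8\sum_lv_l^2)^{1/2}$. □

Fix the sample. For a bounded nonempty $Y\subset\mathcal X$ and weights $a\in\mathbb R_+^n$ put

$$W_d(Y,a)=E\sup_{y\in Y}\sum_{i=1}^n\sigma_ia_i\,d(x_i,y).$$

**Definition 2** *Let $\kappa,J\ge0$. The semi-metric $d$ has $q$-capacity $(\kappa,J)$ on the sample if*

$$W_d(U(z,r),a)\le(\kappa r+J)\,\|a\|_{q'}\qquad\text{for all }z\in\mathcal X,\ r>0,\ a\in\mathbb R_+^n .$$

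The sample need not lie in the ball. The next lemma relates this notion to (2) and to covering numbers. Its last part is Dudley's chaining argument [5] with exponent $q$.

**Lemma 3** *(i) If $\Delta<\infty$, then $\widehat R_n(\mathcal F_2)\le\frac{2B}{n}\big(W_d(\mathcal X,\mathbf 1)+\Delta\sqrt n\big)$.*

*(ii) If $R_n(d)<\infty$, then $W_d(\mathcal X,a)\le7\sqrt n\,R_n(d)\,\|a\|_2$.*

*(iii) $W_d(Y,a)\le17\,I_q(Y,d)\,\|a\|_{q'}$.*

**Proof** (i) Split $d(x_i,y)-d(x_0,y)$ into $d(x_i,y)-d(x_i,x_0)$, $d(x_i,x_0)$ and $-d(x_0,y)$. The process formed by the first terms is symmetric and vanishes at $y=x_0$. Its absolute supremum thus has mean at most $2W_d(\mathcal X,\mathbf 1)$. Each of the other two terms contributes at most $\Delta\sqrt n$.

(ii) By (2) and (3), every sample of size $n$ satisfies

$$W_d(\mathcal X,\mathbf 1)\le nR_n(d)+\Delta\sqrt n\le(1+\sqrt2)\,nR_n(d).$$

By Jensen's inequality this bound also holds for shorter samples. Twice the bound therefore holds for samples of size at most $2n$.

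Normalize $\|a\|_2=\sqrt n$. Let $S_1,\dots,S_n$ be independent, where $S_i$ is a sum of $\lceil a_i^2\rceil$ independent signs. Then $a_i\le\sqrt2\,E|S_i|$, and $S_i$ has the law of $\sigma_i|S_i|$. Contraction and Jensen's inequality give

$$W_d(\mathcal X,a)\le\sqrt2\,E\sup_y\sum_iS_i\,d(x_i,y).$$

The last expectation belongs to an unweighted sample, with repetitions, of size at most $2n$. Finally $2\sqrt2(1+\sqrt2)<7$.

(iii) We have $\log\cosh u\le\min(|u|,u^2)\le|u|^{q'}$. If $T$ consists of at most $N$ vectors with $\|t\|_{q'}\le1$, it follows that

$$w(T)\le\inf_{\lambda>0}\frac{\log N+\lambda^{q'}}{\lambda}\le2(\log N)^{1/q}.$$

Assume $I_q(Y,d)<\infty$. Take minimal covers of $Y$ at the radii $\varepsilon_l=2^{-l}$, starting from an $l\in\mathbb Z$ at which one ball suffices. Let $\pi_l(y)$ be the centre of a ball of the $l$-th cover that contains $y$. There are at most $N(\varepsilon_l,Y,d)^2$ pairs $(\pi_{l-1}(y),\pi_l(y))$, and the points of each pair are at distance at most $3\varepsilon_l$. Writing $d(x_i,y)$ as a telescoping sum along this chain gives

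$$W_d(Y,a)\le\|a\|_{q'}\sum_l6\varepsilon_l\big(2\log N(\varepsilon_l,Y,d)\big)^{1/q}\le12\sqrt2\,I_q(Y,d)\,\|a\|_{q'}.\qquad\square$$

## 3 Measuring the capacity via decompositions

The following theorem is our main result.

**Theorem 1** *Let $1\le p<\infty$ and $q\ge\max(p,2)$, and let $(d_\omega)$ be an $L_p$-decomposition of $d$. Suppose that every $d_\omega$ has $q$-capacity $(\kappa,J(\omega))$ on the sample, where $\kappa\ge1$ and $J\in L_p(\mu)$.*

*(a) If $p>1$, then $d$ has $q$-capacity $(A_p\kappa,\,A_p\|J\|_p)$ on the sample.*

*(b) If $(\mathcal X,d)$ has finite diameter $\Delta$, then*

$$\widehat R_n(\mathcal F_2)\le\frac{C_pB}{n^{1/q}}\big(\kappa\Delta+\|J\|_p\big).$$

*The constants $A_p$ and $C_p$ depend only on $p$. For $1\le p\le2$ one can take for $C_p$ an absolute constant.*

The components separate in $d^p$, as in [10], but the root $u\mapsto u^{1/p}$ is not Lipschitz at the origin. We therefore treat small distances first, by an argument which works in any metric space. The proof follows the scheme

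$$d\ \xrightarrow{\ \text{remove small distances}\ }\ \max(d,s)\ \xrightarrow{\ \text{contraction}\ }\ d^p\ \xrightarrow{\ \text{penalization}\ }\ d_\omega .$$

### 3.1 First step: small distances

**Lemma 4** *Let $Y\subset\mathcal X$ be finite and $s>0$. For $u\in Y$ let $a^u_i=a_i$ if $d(x_i,u)\le3s$, and $a^u_i=0$ otherwise. Then*

$$E\max_{y\in Y}\sum_i\sigma_ia_i\min\big(d(x_i,y),s\big)\le\max_{u\in Y}W_d\big(Y\cap U(u,2s),a^u\big)+3s\|a\|_2 .$$

**Proof** Put $m(y)=\sum_{i:\,d(x_i,y)\le s}a_i^2$. We partition $Y$ greedily, as in Vitali's covering lemma. Among the points not yet assigned choose $u_l$ with maximal $m(u_l)$, and let $Y_l$ consist of the unassigned points in $U(u_l,2s)$. The balls $U(u_l,s)$ are disjoint, so $\sum_lm(u_l)\le\|a\|_2^2$.

By translation invariance, the left side of the claim is the value of $w$ on the set of vectors

$$t(y)=\big(a_i(\min(d(x_i,y),s)-s)\big)_i,\qquad y\in Y .$$

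For $y\in Y_l$ we have $\|t(y)\|_2^2\le s^2m(y)\le s^2m(u_l)$, and $t_i(y)=0$ unless $d(x_i,u_l)\le3s$. By contraction,

$$w(\{t(y):y\in Y_l\})\le W_d(Y\cap U(u_l,2s),a^{u_l}).$$

Now apply Lemma 2 with $t^0=0$. □

The next lemma shows that small distances cost only a constant factor. We arrange the centres in shells around a smallest ball that carries more than half of the weight. Such balls are familiar from robust estimation, see [9]. The small distances then pose the original problem again with at most half of the weight.

**Lemma 5** *Let $Y\subset\mathcal X$ be finite with diameter at most $\delta$, where $\delta>0$. Suppose that for all $z\in Y$, $0<r\le\delta$ and $a\in\mathbb R_+^n$,*

$$E\max_{y\in Y\cap U(z,r)}\sum_i\sigma_ia_i\max\big(d(x_i,y),r/12\big)\le M\|a\|_{q'} .$$

*Then $W_d(Y,a)\le4(M+4\delta)\|a\|_{q'}$ for all $a\in\mathbb R_+^n$.*

**Proof** Let $K$ be the supremum of $W_d(Y,a)$ over $\|a\|_{q'}=1$. It is finite. Fix such an $a$ and consider the probability measure $\nu(A)=\sum_{i:\,x_i\in A}a_i^{q'}$.

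Among the closed balls with centre in $Y$ and measure greater than $1/2$, let $U(z,\rho)$ have the least radius $\rho\ge0$. If $u\in Y$ and $\nu(U(u,t))>1/2$, then $t\ge\rho$ and the two balls meet. Hence $d(u,z)\le2t$.

For $l\ge0$ put $r_l=2^{-l}\delta$ and $Y_l=\{y\in Y:r_l/2<d(y,z)\le r_l\}$. By the previous observation, $\nu(U(u,r_l/4))\le1/2$ for all $u\in Y_l$. With $s=r_l/12$ in Lemma 4 this means

$$\|a^u\|_{q'}\le2^{-1/q'}\le2^{-1/2}.$$

Write $d=\max(d,s)+\min(d,s)-s$. Applying the hypothesis to the first term and Lemma 4 to the second, we obtain for every nonempty $Y_l$

$$W_d(Y_l,a)\le M+K/\sqrt2+\delta/4 .$$

The remaining points of $Y$ have distance zero from $z$. They all give the vector $t^0=(a_id(x_i,z))_i$, and $w(\{t^0\})=0$. For $y\in Y_l$ the vector $(a_id(x_i,y))_i$ lies within Euclidean distance $r_l$ of $t^0$. Lemma 2 yields

$$W_d(Y,a)\le M+K/\sqrt2+\delta/4+3\delta\sqrt{4/3}\le M+K/\sqrt2+4\delta .$$

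Take the supremum over $a$ and solve for $K$. □

### 3.2 Second step: separating the components

A centre $y\in U(z,r)$ may distribute its distance from $z$ over the components in any way. We replace this constraint by a penalty, and then treat each component by the standard peeling method.

**Lemma 6** *Assume the hypotheses of Theorem 1, and let $Y\subset U(z,r)$ be finite. Consider either of the cases*

- *(I) $p>1$, $L=r$ and $\theta=\min(1,p-1)$;*
- *(II) $p\le2$, $L=\max(r,\max_id(x_i,z))$ and $\theta=1/2$.*

*Then*

$$E\max_{y\in Y}\sum_i\sigma_ia_i\max\big(d(x_i,y),r/12\big)\le C(p,\theta)\,\big(\kappa L+\|J\|_p\big)\,\|a\|_{q'}, \tag{4}$$

*where $C(p,\theta)$ depends only on $p$ and $\theta$, and $C(p,1/2)$ is bounded for $1\le p\le2$.*

**Proof** After rescaling and enlarging $Y$ we may assume that $r=1$, $\|a\|_{q'}=1$ and $z\in Y$. Write $|x|=d(x,z)$ and $|x|_\omega=d_\omega(x,z)$, and put

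$$\Lambda=\kappa L+\|J\|_p,\qquad c=p\,2^{p+2},\qquad\rho_i=\max(|x_i|,1),\qquad b_i=a_i\rho_i^{1-p}.$$

Note that $\Lambda\ge\max(\kappa,L)\ge1$ and $\|b\|_2\le1$.

*Passing to $d^p$.* For $y\in Y$ we have $\rho_i\le d(x_i,y)+1\le13\max(d(x_i,y),1/12)$. The map $u\mapsto\max(u,12^{-p})^{1/p}$ is therefore $(\rho_i/13)^{1-p}$-Lipschitz on $\{d(x_i,y)^p:y\in Y\}$. By contraction, the left side of (4) is at most $13^{p-1}V$, where

$$V=E\max_{y\in Y}\sum_i\sigma_ib_i\,d(x_i,y)^p .$$

*Penalization.* Let $h_\omega(x,y)=d_\omega(x,y)^p-|x|_\omega^p-|y|_\omega^p$, so that

$$d(x,y)^p=|x|^p+|y|^p+\int h_\omega(x,y)\,d\mu .$$

The terms $|x_i|^p$ contribute nothing to $V$, and the term $|y|^p$ contributes at most $\|b\|_2\le1$. Put $\lambda=2^{p+1}c\Lambda$. Since $\int|y|_\omega^p\,d\mu\le1$ on $Y$,

$$V\le1+\lambda+\int EH_\omega\,d\mu,\qquad H_\omega=\max_{y\in Y}\Big(\sum_i\sigma_ib_ih_\omega(x_i,y)-\lambda|y|_\omega^p\Big). \tag{5}$$

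Define

$$\alpha(\omega)=\Big(\sum_ia_i^{q'}\big(|x_i|_\omega/\rho_i\big)^p\Big)^{1/p},\qquad s_0(\omega)=\alpha(\omega)+\frac{J(\omega)}\Lambda .$$

Then $\|\alpha\|_p\le1$ and hence $\|s_0\|_p\le2$. We will bound $EH_\omega$ by a multiple of $\Lambda s_0(\omega)^p$.

Fix $\omega$ and put $\xi_i=|x_i|_\omega$. If $s_0=0$, then $\xi_i=0$ whenever $a_i>0$, and $H_\omega=0$. So assume $s_0>0$. Jensen's inequality for the probability weights $a_i^{q'}$ gives

$$\big\|\big(a_i(\xi_i/\rho_i)^\eta\big)_i\big\|_{q'}\le\alpha^\eta\qquad\text{for }0\le\eta\le p/q', \tag{6}$$

with the convention $0^0=1$. As $q\ge\max(p,2)$, this range of $\eta$ contains $p-1$ and $p/2$. As $\rho_i\ge1$, we also get

$$\big\|(b_i\xi_i^\eta)_i\big\|_{q'}\le\alpha^\eta\qquad\text{for }0\le\eta\le p-1 . \tag{7}$$

For $s\ge s_0$ let

$$Z(s)=\max_{y\in Y,\ |y|_\omega\le s}\ \sum_i\sigma_ib_ih_\omega(x_i,y).$$

The choice $y=z$ shows that $Z(s)\ge0$.

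*The mean of $Z(s)$.* In this maximum $d_\omega(x_i,y)\le\xi_i+s$. On $[0,\xi_i+s]$ the map $u\mapsto u^p$ has Lipschitz constant at most $p2^{p-1}(\xi_i^{p-1}+s^{p-1})$. Contraction, the capacity hypothesis on $d_\omega$ and (7) give

$$EZ(s)\le p2^{p-1}\big(\kappa s+J(\omega)\big)\big(\alpha^{p-1}+s^{p-1}\big)+s^p\le c\Lambda s^p . \tag{8}$$

The term $s^p$ accounts for $|y|_\omega^p$. In the last step we used $\alpha\le s$ and $J(\omega)\le\Lambda s$.

*The fluctuations of $Z(s)$.* By the triangle inequality, $d_\omega(x_i,y)$ differs from the larger of $\xi_i$ and $|y|_\omega$ by at most the smaller. For $|y|_\omega\le s$ the mean value theorem therefore gives

$$|h_\omega(x_i,y)|\le p2^p\min(\xi_i,s)\max(\xi_i,s)^{p-1}.$$

In case (I) the right side is at most $p2^p(\xi_i^{p-1}s+\xi_i^\theta s^{p-\theta})$, and we apply (7) to both terms. In case (II) it is at most $p2^p(\xi_is)^{p/2}$. There $1\le\rho_i\le L$, so $b_i\xi_i^{p/2}\le La_i(\xi_i/\rho_i)^{p/2}$, and we apply (6). In both cases

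$$\big\|\big(b_ih_\omega(x_i,y)\big)_i\big\|_2\le c\Lambda s^p\,(s_0/s)^\theta\qquad\text{whenever }|y|_\omega\le s . \tag{9}$$

*Peeling.* Let $s_l=2^ls_0$. If $s_{l-1}<|y|_\omega\le s_l$, then $\lambda|y|_\omega^p\ge2c\Lambda s_l^p$. Hence

$$H_\omega\le Z(s_0)+\sum_{l\ge1}\big(Z(s_l)-2c\Lambda s_l^p\big)_+ .$$

By (8), (9) and Lemma 1(ii), the $l$-th term of the series has mean at most

$$c\Lambda s_l^p\int_1^\infty e^{-t^24^{l\theta}/8}\,dt\le4c\Lambda s_l^p\,e^{-4^{l\theta}/8}.$$

Thus $EH_\omega\le c\,\Gamma\Lambda s_0^p$, where $\Gamma=1+4\sum_{l\ge1}2^{lp}e^{-4^{l\theta}/8}<\infty$. Inserting this in (5) proves (4) with

$$C(p,\theta)=13^{p-1}\big(1+2^{p+1}c+2^pc\,\Gamma\big).\qquad\square$$

**Proof** [Theorem 1] For (a), let $Y\subset U(z,r)$ be finite. By case (I) of Lemma 6, the hypothesis of Lemma 5 holds with $\delta=2r$ and $M=C(p,\theta)(2\kappa r+\|J\|_p)$. Since $\kappa\ge1$, the claim follows.

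For (b) we may assume $\Delta>0$. We claim that $W_d(\mathcal X,a)$ is at most a constant times $(\kappa\Delta+\|J\|_p)\|a\|_{q'}$. For $p>2$ this is (a) with $r=\Delta$. For $p\le2$ it follows, with an absolute constant, from Lemma 5 with $\delta=\Delta$ and case (II) of Lemma 6, in which $L\le\Delta$. Now take $a=\mathbf 1$, for which $\|a\|_{q'}=n^{1-1/q}\ge\sqrt n$, and apply Lemma 3(i). □

### 3.3 Bounds in terms of the components

From now on the values of the constants may change from one statement to the next. We begin with the bound that replaces (1).

**Theorem 2** *Let $(\mathcal X,d)$ have finite diameter $\Delta$ and an $L_p$-decomposition $(d_\omega)$, and let $q\ge\max(p,2)$. Suppose that $\kappa\ge1$ and $0\le J\in L_p(\mu)$ satisfy*

$$I_q(U,d_\omega)\le\kappa s+J(\omega)$$

*for all $\omega$, all $s>0$ and every $d_\omega$-ball $U$ of radius $s$. Then*

$$\widehat R_n(\mathcal F_2)\le C_pB\,n^{-1/q}\big(\kappa\Delta+\|J\|_p\big).$$

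*If $I_q(\mathcal X,d_\omega)\le J(\omega)$ for all $\omega$, then*

$$\widehat R_n(\mathcal F_2)\le C_pB\,n^{-1/q}\,\|J\|_p . \tag{10}$$

*For $p\le2$ the constant is absolute.*

**Proof** By Lemma 3(iii), $d_\omega$ has $q$-capacity $(17\kappa,17J(\omega))$, so Theorem 1(b) applies. For (10) take $\kappa=1$. At least two balls are needed at radii below half the diameter, so $d_\omega$ has diameter at most $3J(\omega)$. Hence $\Delta\le3\|J\|_p$. □

For the trivial decomposition and $p=q=2$, inequality (10) is (1). For $p\le2$ any other bound on the Rademacher averages of the components can be used in place of covering numbers.

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $1\le p\le2$, let $(d_\omega)$ be an $L_p$-decomposition of $d$, and let $n\ge1$. If $G\in L_p(\mu)$ is a real-valued function with $R_n(d_\omega)\le G(\omega)$ for all $\omega$, then*

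$$R_n(d)\le C\,\|G\|_p .$$

*In particular, let $(\mathcal Y,\varrho)$ be any bounded metric space, and give $\mathcal Y^m$ the metric $\varrho_m(x,y)=\big(\frac1m\sum_j\varrho(x_j,y_j)^p\big)^{1/p}$. Then for all $m$ and $n$,*

$$R_n(\varrho)\le R_n(\varrho_m)\le C\,R_n(\varrho).$$

**Proof** By Lemma 3(ii), $d_\omega$ has $2$-capacity $(1,7\sqrt n\,G(\omega))$ on every sample of size $n$. Applying (3) to the components gives $\Delta\le\sqrt{2n}\,\|G\|_p$. The first claim now follows from Theorem 1(b). For the second, take for $\mu$ the uniform probability measure on the $m$ factors. The lower bound holds because the diagonal of $\mathcal Y^m$ is isometric to $\mathcal Y$. □

We say that a semi-metric has doubling dimension at most $k$, where $k\ge1$, if every set of diameter at most $t$ is a union of at most $2^k$ sets of diameter at most $t/2$. The space $\ell_\infty^k$ has this property.

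**Corollary 1** *Let $1<p_1,\dots,p_j<\infty$ and $q=\max(2,p_1,\dots,p_j)$. Suppose that $d$ has an $L_{p_1}$-decomposition, that each component has an $L_{p_2}$-decomposition, and so on. Suppose that the components reached after $j$ steps have doubling dimension at most $k$. Then $d$ has $q$-capacity $(Ck^{1/q},0)$ on every sample, and*

$$\widehat R_n(\mathcal F_2)\le CB\Delta\,(k/n)^{1/q}, \tag{11}$$

*where $C$ depends only on $p_1,\dots,p_j$. The bound (11) also holds for $p_1=1$.*

**Proof** In a component of the last level, a ball of radius $s$ has covering numbers at most $(4s/\varepsilon)^k$ for $\varepsilon<s$. By Jensen's inequality its integral $I_q$ is at most $2k^{1/q}s$. These components therefore have $q$-capacity $(34k^{1/q},0)$. Apply Theorem 1(a) level by level. For (11), use part (b) at the top level. □

With $k=1$ this covers all bounded subsets of $L_p$ and of the mixed-norm spaces $L_{p_1}(L_{p_2})$ with $p_2>1$. On the unit ball of such a space of infinite dimension, (1) is infinite.

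### 3.4 Metrics that are trusted only locally

When large distances are unreliable, [8] proposes to replace $d$ by $F(d)$ for a bounded concave function $F$. The following bound needs neither boundedness of $\mathcal X$ nor a Lipschitz constant for $F$. For $F(t)=1-e^{-\lambda t}$ it is thus independent of $\lambda$.

**Corollary 2** *Let $d$ have $q$-capacity $(\kappa,0)$ on the sample. Let $F:\mathbb R_+\to\mathbb R_+$ be concave, nondecreasing and bounded, with $F(0)=0$. Then the class $\mathcal F_2$ of $(\mathcal X,F(d))$ satisfies*

$$\widehat R_n(\mathcal F_2)\le(4\kappa+8)\,B\,n^{-1/q}\sup F .$$

**Proof** For finite $Y$, Lemma 4 gives

$$E\max_{y\in Y}\sum_i\sigma_i\min\big(d(x_i,y),s\big)\le(2\kappa+3)\,s\,n^{1-1/q}. \tag{12}$$

Interpolate $F$ linearly between $0$ and the finitely many values $d(x_i,y)$, and continue it by a constant. The result has the form $\sum_jc_j\min(t,s_j)$ with $c_j\ge0$ and $\sum_jc_js_j\le\sup F$. Sum (12) with these weights and apply Lemma 3(i) to $F(d)$. □

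**Remark 1** Suppose that the sample is shattered by unit balls with margin $\gamma\le1$. This means that for every $\sigma$ some centre $y$ has $d(x_i,y)\le1$ if $\sigma_i=-1$ and $d(x_i,y)>1+\gamma$ if $\sigma_i=1$. Clipping distances to $[1,1+\gamma]$ is a contraction of $\min(d,2)$. So (12) gives $n\gamma/2\le2(2\kappa+3)n^{1-1/q}$, that is,

$$n\le\big((8\kappa+12)/\gamma\big)^q .$$

This extends the order $\gamma^{-\max(p,2)}$ found in [10] from $L_p$, $p>1$, to all spaces of Corollary 1 with exponents greater than one.

## 4 Optimality of the bounds

**Theorem 4** *(a) For all $1\le p<\infty$ and all integers $1\le k\le n$ there is a metric space of diameter at most $6$, with an $L_p$-decomposition into components of doubling dimension at most $k$, such that*

$$R_n(d)\ge\tfrac14\,(k/n)^{1/\max(p,2)} .$$

*(b) For every $2<p<\infty$ the inequality $R_n(d)\le C\|G\|_p$ of Theorem 3 fails, even if $C$ may depend on $p$.*

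The proof uses a lower bound valid in every normed space, which we will need again in Section 5.

**Lemma 7** *Let $v_1,\dots,v_n$ be nonzero vectors of a normed space with $E\|\sum_i\sigma_iv_i\|\le1$. Put $x_i=3v_i/\|v_i\|$ and $y_\sigma=-\sum_j\sigma_jv_j$. Then*

$$E\sum_i\sigma_i\big(\|x_i-y_\sigma\|-\|y_\sigma\|\big)\ge\frac12\sum_i\|v_i\| .$$

**Proof** The function $f_i(t)=E\big\|tv_i/\|v_i\|+\sum_{j\ne i}\sigma_jv_j\big\|$ is convex. Jensen's inequality gives $f_i(0)\le1$, $f_i(2)\ge2$ and $\|v_i\|\le1$. So $f_i$ has slope at least $1/2$ on $[2,\infty)$, and

$$E\,\sigma_i\|x_i-y_\sigma\|=\tfrac12\big(f_i(3+\|v_i\|)-f_i(3-\|v_i\|)\big)\ge\tfrac12\|v_i\| .$$

Moreover $E\,\sigma_i\|y_\sigma\|=0$, because $\|y_\sigma\|$ is even in $\sigma$. □

**Proof** [Theorem 4] (a) For $p\le2$ take the ball of radius $3$ in $\ell_\infty^k$, with the trivial decomposition and $x_0=0$. Form the sample from the points $3e_1,\dots,3e_k$, using each at least $\lfloor n/k\rfloor$ times. For $y\in\{-1,1\}^k$ we have $\|3e_j-y\|_\infty-\|y\|_\infty=2-y_j$. Choose $y_j$ opposite in sign to the sum of the $\sigma_i$ attached to $3e_j$. Khintchine's inequality gives

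$$nR_n(d)\ge k\sqrt{\lfloor n/k\rfloor/2}\ge\tfrac12\sqrt{kn}.$$

For $p>2$ let $m=\lceil n/k\rceil$, and consider $\ell_p^m(\ell_\infty^k)$ with its $m$ factors as components. Let $v_1,\dots,v_n$ be distinct standard basis vectors multiplied by $m^{-1/p}$. Let $\mathcal X$ consist of $x_0=0$ and the points $x_i$ and $y_\sigma$ of Lemma 7. Then

$$R_n(d)\ge\tfrac12m^{-1/p}\ge\tfrac14(k/n)^{1/p}.$$

(b) Use the last space with $n=mk$, and put $\eta=m^{-1/p}$. Its projection to each factor lies in $\{0,3e_1,\dots,3e_k\}\cup\{-\eta,\eta\}^k$. The covering numbers of a component $d_j$ are therefore at most $4^k$ for $\varepsilon<\eta$, at most $k+1$ for $\varepsilon\ge\eta$, and $1$ for $\varepsilon\ge3$. If $k$ is large enough in terms of $m$,

$$I_2(\mathcal X,d_j)\le\eta\sqrt{k\log4}+3\sqrt{\log(k+1)}\le2\eta\sqrt k .$$

By (1), $R_n(d_j)\le C\eta\,m^{-1/2}$. Hence $\big(\sum_jR_n(d_j)^p\big)^{1/p}\le Cm^{-1/2}$, whereas $R_n(d)\ge\frac12m^{-1/p}$. Let $m\to\infty$. □

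**Remark 2** Theorem 1(a) fails for $p=1$. In $\ell_1(\{-1,1\}^n)$ let $x_i(\tau)=\tau_i$ and $y_\sigma=-e_\sigma$. Then $\|x_i-y_\sigma\|_1=2^n+\sigma_i$, so $W_d(U(0,1),\mathbf 1)\ge n$. Yet every coordinate has $q$-capacity $(34,0)$.

## 5 Comparison with the Support Vector Machine

### 5.1 Hilbertian metrics

Let $d$ be Hilbertian, and let $\Psi:\mathcal X\to\mathcal H$ be an isometric embedding into a Hilbert space with $\Psi_{x_0}=0$. The class $\mathcal F_1$ used by the SVM consists of the linear functionals of norm at most $B$, so that

$$\widehat R_n(\mathcal F_1)=\frac Bn\,E\Big\|\sum_i\sigma_i\Psi_{x_i}\Big\|\le\frac Bn\Big(\sum_id(x_i,x_0)^2\Big)^{1/2}.$$

In this case a direct argument gives a bound in which the diameter of $\mathcal X$ does not appear. It passes from $\ell_2$ to $L_1$, a classical device which is also used for the geometric median in [4].

**Theorem 5** *For every Hilbertian metric, every base point and every sample,*

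$$\frac1{\sqrt2}\,\widehat R_n(\mathcal F_1)\le\widehat R_n(\mathcal F_2)\le3\,\widehat R_n(\mathcal F_1).$$

**Proof** The left inequality is [8, Theorem 7]. For the right one we first show that for real $t_1,\dots,t_n$,

$$E\sup_{u\in\mathbb R}\Big|\sum_i\sigma_i\big(|t_i-u|-|u|\big)\Big|\le3\,E\Big|\sum_i\sigma_it_i\Big| . \tag{13}$$

We may assume that the $t_i$ are nonzero and in increasing order. By convexity, $|t_i-u|-|u|=c_it_i$ with $-1\le c_1\le\dots\le c_n\le1$. Such a vector $c$ is a convex combination of the $n+1$ vectors $(-1,\dots,-1,1,\dots,1)$. With $S_j=\sum_{i\le j}\sigma_it_i$, the supremum in (13) is therefore at most

$$\max_{0\le j\le n}|S_n-2S_j|=\max(P,Q),\qquad P=2\max_jS_j-S_n,\quad Q=S_n-2\min_jS_j .$$

Both $P$ and $Q$ are at least $|S_n|$, so $\max(P,Q)\le P+Q-|S_n|$. Lévy's inequality states that $\Pr(\max_jS_j\ge t)\le2\Pr(S_n\ge t)$ for $t>0$. It gives $E\max_jS_j\le E|S_n|$. Hence $EP=EQ\le2E|S_n|$, and (13) follows.

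Now restrict $y$ in (2) to a finite set, so that all vectors involved lie in a finite-dimensional subspace of $\mathcal H$. If $g$ is a standard Gaussian vector in this subspace, then $\|v\|=\sqrt{\pi/2}\,E_g|\langle g,v\rangle|$. Insert this in (2) and move $E_g$ outside the supremum. Applying (13) with $t_i=\langle g,\Psi_{x_i}\rangle$ gives the bound

$$\frac{3B}n\sqrt{\frac\pi2}\;E_gE_\sigma\Big|\Big\langle g,\sum_i\sigma_i\Psi_{x_i}\Big\rangle\Big|=3\,\widehat R_n(\mathcal F_1).\qquad\square$$

The sample $x_1=1$, $x_2=-1$ on the real line, with $x_0=0$, shows that $3$ cannot be replaced by a number below $2$.

As noted in [8], a comparison of the algorithms must also take their margins into account. This is possible when the centres range over the whole space.

**Lemma 8** *If $\mathcal X$ is a normed space and $x_0=0$, then $\|\sum_ic_ix_i\|\le\|\sum_ic_i\Phi_{x_i}\|_\infty$ for all real $c_i$.*

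**Proof** Let $v=\sum_ic_ix_i\ne0$. In the span of the $x_i$, let $u$ be a point at which the norm is differentiable, with derivative $f$. Then $\Phi_{x_i}(tu)\to-f(x_i)$ as $t\to\infty$. The right side of the claim is thus at least $f(v)\ge\|u\|-\|u-v\|$. Points of differentiability are dense, so we may let $u\to v$. □

The maximal margin is half the distance between the convex hulls of the two embedded classes [8, Theorem 2]. For $\mathcal X=\mathcal H$, Lemma 8 therefore shows that the margin in $D$ is at least the margin of the SVM. Take for $B$ the inverse margin of each classifier. By Theorem 5, the Rademacher average of the metric based classifier is then at most three times that of the SVM. No reverse inequality holds for this choice of $B$: the points $-1,0,1$ with labels $+,-,+$ are separated by a distance function, but by no affine function.

### 5.2 A converse for Banach spaces

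**Theorem 6** *Let $\mathcal X$ be a Banach space and $x_0=0$. Suppose that for some $\tau<\infty$ and all finite samples*

$$\widehat R_n(\mathcal F_2)\le\frac{\tau B}n\Big(\sum_i\|x_i\|^2\Big)^{1/2}.$$

*Then $\mathcal X$ is isomorphic to a Hilbert space.*

**Proof** We use Kwapień's theorem [11] in its Gaussian form. It states that a Banach space is isomorphic to a Hilbert space if $E\|\sum_ig_iv_i\|$ and $(\sum_i\|v_i\|^2)^{1/2}$ agree up to a fixed factor for all finite families, where the $g_i$ are independent standard Gaussians. First moments may be used here because all moments of a Gaussian norm are equivalent [12].

Let $v_1,\dots,v_n$ be nonzero. Lemma 7, after rescaling, gives the left inequality below, and Lemma 8 gives the right one:

$$\frac1{6\tau\sqrt n}\sum_i\|v_i\|\le E\Big\|\sum_i\sigma_iv_i\Big\|\le\tau\Big(\sum_i\|v_i\|^2\Big)^{1/2}.$$

Apply this to the family in which $v_i$ is replaced by $m_i=\lceil M\|v_i\|^2\rceil$ copies of $v_i/\sqrt{m_i}$, and let $M\to\infty$. The right side does not change. The left side tends to $\frac1{6\tau}(\sum_i\|v_i\|^2)^{1/2}$. The middle term tends to $E\|\sum_ig_iv_i\|$ by the central limit theorem, since the second moments stay bounded. Kwapień's theorem now applies. □

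**Remark 3** By Theorems 5 and 6, a Banach space satisfies the SVM bound in some equivalent norm exactly when it is isomorphic to a Hilbert space. The choice of norm matters, as a variant of a construction in [1] shows. Take an orthonormal basis made of vectors $e_i$ for $i\in\mathbb N$ and $f_S$ for finite $S\subset\mathbb N$. For $0<\varepsilon\le2/5$ put

$$\|v\|=\max\Big(\|v\|_2,\ \frac{1+\varepsilon}{\sqrt2}\sup_{S}\sup_{i\in S}|\langle v,e_i-f_S\rangle|\Big).$$

This norm is within a factor $1+\varepsilon$ of the Hilbert norm, and the basis vectors have norm one. The distance $\|e_i-f_S\|$ is $\sqrt2(1+\varepsilon)$ if $i\in S$, and $\sqrt2$ otherwise. Choosing $S=\{i\le n:\sigma_i=1\}$ gives $\widehat R_n(\mathcal F_2)\ge\varepsilon B/\sqrt2$ on the sample $e_1,\dots,e_n$, for every $n$. So the decompositions in Section 3 cannot be replaced by bi-Lipschitz ones, and type and cotype alone do not give a bound that tends to zero.

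## 6 Conclusion and perspectives

We have shown that the capacity of the metric based maximal margin classifier is controlled by the components of the metric and does not depend on their number. For $p\le2$ this takes the form of a Minkowski inequality for the worst-case Rademacher averages. For $p>2$ that inequality fails, and the optimal rate for doubling components is $n^{-1/p}$. For Hilbertian metrics the classifier and the SVM have the same capacity up to absolute constants, so Rademacher averages give the SVM no advantage beyond a constant factor.

If a metric has no decomposition into simpler components, our results add nothing to the bounds obtained by chaining. Several questions also remain open. Our constants grow quickly with $p$, and we do not know their true order. The best constant in the upper bound of Theorem 5 lies between $2$ and $3$. Finally, it would be useful to know which norms other than the $L_p$-norms can combine arbitrary metrics at no cost in the number of components.
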